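\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\def\qed{\hfill$\Box$\medskip}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\uk}{\mathrm{UKLIC}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\dv}{div}

\title{Generalized ridge estimator and unbiased Kullback-Leibler criterion
for underspecified models in multivariate linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mori and Suzuki showed that a generalized ridge estimator dominates the maximum
likelihood estimator under the Kullback-Leibler risk in multivariate linear
regression, and they derived an unbiased model selection criterion from it.
Both results require the candidate model to contain the true model. We remove
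this requirement from both. With $p$ responses and a misspecification of rank at
most $\gamma$, we find the exact range of ridge constants that give dominance.
The constants of Mori and Suzuki lie in this range if and only if
$p\geq2\gamma+2$. A modified estimator in closed form dominates on every
candidate model with at least three regression coefficients, and no estimator
dominates with fewer. We then construct a criterion that is the uniformly minimum
variance unbiased estimator of the risk on every candidate model. With a matrix
version of the ridge estimator, it is consistent as $p/n\to c\in(0,1)$, where $n$
is the sample size.
\end{abstract}

\section{Introduction}
A model selection criterion compares estimated risks of candidate models, and
typically most of these models omit a relevant variable. This paper studies the
Kullback-Leibler risk of shrinkage estimators on such models. The observations
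follow the multivariate linear regression
\[
Y\sim{\cal N}_{n\times p}(AB,\Sigma\otimes I_n),
\]
where $A$ is a known $n\times k$ matrix of rank $k$, and the $k\times p$ matrix
$B$ and the positive definite matrix $\Sigma$ are unknown. Throughout,
$n-k-p-1>0$.

For $J\subset F=\{1,\dots,k\}$, let $k_J=|J|$ and let $A_J$ consist of the
corresponding columns of $A$. The true model $J_*$ is the set of indices of the
nonzero rows of $B$, and $J$ is \emph{underspecified} if $J_*\not\subset J$.
The maximum likelihood estimators on $J$ are $\hat B_J$ and
$\hat\Sigma_J=S_J/n$, where $S_J$ is the matrix of residual sums of squares and
products. We evaluate a $k_J\times p$ estimator $\hat B$ by the risk of its
plug-in density,
\[
R_J(\hat B)=\E\left[\log
\frac{f(\tilde Y\mid AB,\Sigma)}{f(\tilde Y\mid A_J\hat B,\hat\Sigma_J)}\right],
\]
where $f$ is the normal density and $\tilde Y$ is an independent copy of $Y$.
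Criteria of the AIC type estimate $2R_J+n\log|2\pi e\Sigma|$, whose second term
is common to all models.

For the maximum likelihood estimator, AICc \citep{BT} is unbiased when
$J_*\subset J$; see \citet{DNC} for its minimum variance property and \citet{Ma}
for estimation of the realized loss. On underspecified models, the modified AIC
of \citet{FS} corrects the bias asymptotically. \citet{WY} recently took up the
complete correction of this bias in multiple regression, that is, with one
response. With several responses the risk involves the inverse of a noncentral
Wishart matrix, whose expectation was studied by \citet{HK}. High-dimensional
consistency of criteria based on the maximum likelihood estimator is treated by
\citet{YWF} and \citet{BFH}.

The closest work is \citet{MS}. They proved that generalized ridge estimators
dominate $\hat B_J$ under the squared risk for every $J$. Under $R_J$, they proved
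dominance (their Theorem 3) and unbiasedness of the resulting criterion ZKLIC
(their Theorem 6) only for $J_*\subset J$, and they left dominance on
underspecified models as an open problem. The difficulty is that the omitted
variables enter $\hat\Sigma_J$, which weights the error of $\hat B$.

We solve this problem and obtain the following results.
\begin{enumerate}
\item We give a necessary and sufficient condition for dominance by generalized
ridge estimators, for each rank of misspecification (Theorem~\ref{t1}). The case
of rank zero contains the dominance theorem of Mori and Suzuki for $R_J$. For
higher ranks their estimator can be worse than $\hat B_J$.
\item Some estimator dominates $\hat B_J$ over all $(B,\Sigma)$ if and only if
$k_Jp\geq3$, and we give one in closed form (Theorem~\ref{t2}).
\item If $n-k-p-3>0$, we construct the uniformly minimum variance unbiased
estimator of the risk for every $J$ (Theorem~\ref{t3}). To our knowledge, this is
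new for $p\geq2$ even without shrinkage.
\item For a matrix version of the ridge estimator, the criterion is consistent
(Theorem~\ref{t4}). A sufficiently large noncentrality of order $n$ is enough,
whereas Theorem 7 of Mori and Suzuki assumes order $np$ and a further condition
on the coefficients.
\end{enumerate}

The estimators in Theorem~\ref{t1} have the forms introduced by \citet{JS} and
\citet{EM}; see \citet{Ko} for unknown covariance. Our contribution is their
analysis when the residual matrix is noncentral.

Section 2 contains the dominance results. Section 3 constructs the criterion and
proves its properties. Section 4 gives examples, and Section 5 concludes.

\section{Generalized ridge estimator}
We first pass to canonical coordinates. Fix $J$ and put
\[
m=n-k,\qquad r=k-k_J,\qquad N=m+r,\qquad m_0=m-p-1 .
\]
Let $(A_J^\top A_J)^{-1}=P_JD_JP_J^\top$ be a spectral decomposition. An
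orthogonal transformation of the rows of $Y$ gives three matrices
\[
W=D_J^{1/2}P_J^\top A_J^\top Y\ \ (k_J\times p),\qquad U\ \ (r\times p),\qquad
X\ \ (m\times p)
\]
with means $\Psi$, $M$ and $0$. All their rows are independent and normal with
covariance $\Sigma$, and $B\mapsto(\Psi,M)$ is a bijection. Write
\[
S=S_F=X^\top X,\qquad T=S_J=S+U^\top U,\qquad\Omega_J=M\Sigma^{-1}M^\top .
\]
The noncentrality matrix $\Omega_J$ has rank at most $r$ and vanishes exactly when
$J_*\subset J$. We identify an estimator $\hat\Psi$ with
$\hat B=P_JD_J^{1/2}\hat\Psi$, so that $W$ corresponds to $\hat B_J$. Integration
over $\tilde Y$ gives
\begin{align}
2R_J(\hat B)+n\log|2\pi e\Sigma|
&=n\E\log|T/n|+np\log2\pi\notag\\
&\quad+n\E\tr\{T^{-1}(n\Sigma+M^\top M)\}+n\cL(\hat\Psi),\label{risk}
\end{align}
where $\cL(\hat\Psi)=\E\tr\{(\hat\Psi-\Psi)T^{-1}(\hat\Psi-\Psi)^\top\}$.

Partition the rows of $W$ into fixed blocks $W_b$ of $h_b$ rows. For constants
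$\lambda_b\geq0$, define $\hat B_{J,\lambda}$ by
\begin{equation}
\hat\Psi_b=(I-\lambda_bQ_b^{-1})W_b,\qquad Q_b=W_bT^{-1}W_b^\top.\label{est}
\end{equation}
We require $h_b\leq p-2$ when $\lambda_b>0$. Blocks with $\lambda_b=0$ are left
unchanged and are omitted from all sums below. Blocks of size one give the
generalized ridge estimator of \citet{MS}, with $\lambda_b$ equal to their
$\lambda_{J,i}/d_{J,i}$. Larger blocks correspond to a block diagonal ridge
matrix.

The risk of (\ref{est}) can be computed one row at a time. Let $w_i^\top$ be a row
of $W_b$, with mean $\psi_i^\top$. Let the $p-h_b+1$ columns of $O_i$ be an
orthonormal basis of the orthogonal complement of the other rows of $W_b$, and put
\[
\bar w_i=O_i^\top w_i,\quad\bar\psi_i=O_i^\top\psi_i,\quad
\bar T_i=O_i^\top TO_i,\quad q_i=\bar w_i^\top\bar T_i^{-1}\bar w_i .
\]
Minimize $x^\top Tx$ subject to $W_bx=e_i$, where $e_i$ is the unit vector
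belonging to this row. Doing so once directly and once in the coordinates $O_i$
gives $T^{-1}W_b^\top Q_b^{-1}e_i=O_i\bar T_i^{-1}\bar w_i/q_i$ and
$(Q_b^{-1})_{ii}=1/q_i$. Hence
\begin{equation}
\cL(\hat\Psi)-\cL(W)=\sum_b\sum_{i\in b}\E\left[\frac{\lambda_b^2}{q_i}
-2\lambda_b\frac{(\bar w_i-\bar\psi_i)^\top\bar T_i^{-1}\bar w_i}{q_i}\right].
\label{rows}
\end{equation}
The first term is integrable because $1/q_i\leq\tr T/|\bar w_i|^2$ and, given the
other rows, $\bar w_i$ is normal of dimension at least three. The second is then
integrable by the Cauchy-Schwarz inequality.

We use the identity of \citet{St81}: if $x\sim{\cal N}(\theta,\Sigma)$, then
$\E[(x-\theta)^\top\Sigma^{-1}g(x)]=\E\dv g(x)$, provided that each $g_j$ is
absolutely continuous in $x_j$ on almost every line and $\partial g_j/\partial x_j$
is integrable. Standard facts on the central Wishart distribution ${\cal W}_p$ are
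taken from \citet[Section 3.2]{Mu}. We write $\preceq$ for the Loewner order and
$\partial$ for the symmetric matrix of operators
$(1+\delta_{ij})\partial/\partial S_{ij}$. Thus
$\partial e^{\tr(CS)/2}=Ce^{\tr(CS)/2}$ for symmetric $C$.

\subsection{An inequality for the noncentral Wishart distribution}
The following lemma says that a noncentrality of rank $\gamma$ costs at most
$\gamma$ dimensions, whatever its size. Its notation is local to this subsection.

\begin{lem}\label{l1}
Let $Z$ be an $N\times p$ matrix of independent normal variables of variance one,
with $\rank\E Z\leq\gamma$. Assume that $\nu=N-p+1\geq3$ and $d=p-\gamma\geq2$.
Put $T=Z^\top Z$ and $q=w^\top T^{-1}w$ for a fixed $w\neq0$. Let
$\phi(q)=u(q)/q$, where $u\in C^1(0,\infty)$ is nonnegative and nondecreasing,
and $u(q)$ and $qu'(q)$ are bounded. Then, with $\kappa=(d-2)/\nu$,
\begin{equation}
\E\left[\phi(q)(\tr T^{-1}-\kappa)+2\phi'(q)\,w^\top T^{-2}w\right]\geq0.
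\label{ineq}
\end{equation}
\end{lem}

Only $u\equiv1$ is needed later. The larger class, which is of the type used by
\citet{Ba}, makes an induction on $\gamma$ possible.

\medskip
{\sc Proof.} The reciprocal of a diagonal entry of $T^{-1}$ is, given the other
columns of $Z$, noncentral chi-squared with $\nu\geq3$ degrees of freedom. So
$\tr T^{-1}$ has a moment of order $5/4$, and $\tr T\tr T^{-1}$ is integrable.
Since $1/q\leq\tr T/|w|^2$ and $w^\top T^{-2}w\leq q\tr T^{-1}$, the terms in
(\ref{ineq}) are integrable.

For a positive definite $V$, partitioned after its first row and column, put
$\beta=V_{22}^{-1}V_{21}$ and $\sigma=V_{11}-V_{12}\beta$. Block inversion gives
\begin{equation}
(V^{-1})_{11}=\frac1\sigma,\quad(V^{-2})_{11}=\frac{1+|\beta|^2}{\sigma^2},\quad
\tr V^{-1}=\tr V_{22}^{-1}+\frac{1+|\beta|^2}\sigma.\label{block}
\end{equation}

\emph{Step 1.} Let $\tau=\tr T^{-1}-w^\top T^{-2}w/q$. We show that
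\begin{equation}
(\nu-1)\E[u(q)\tau]\geq(d-1)\E u(q).\label{step1}
\end{equation}
Rotate the columns so that $Z=(Z_a,Z_c)$, where $Z_c$ has $d$ columns and mean
zero. Then $V=T_{cc}-T_{ca}T_{aa}^{-1}T_{ac}\sim{\cal W}_d(N-\gamma,I)$ is
independent of $(T_{aa},T_{ac})$, on which we condition. With
$\tilde w=w_c-T_{ca}T_{aa}^{-1}w_a$,
\[
q=w_a^\top T_{aa}^{-1}w_a+\tilde w^\top V^{-1}\tilde w .
\]
We may rotate so that $\tilde w$ is a multiple of $e_1$. The number $\tau$ is the
trace of $T^{-1}-T^{-1}ww^\top T^{-1}/q\succeq0$. Keeping only the $(c,c)$ block and
using (\ref{block}), we get
\[
\tau\geq\tr V^{-1}-\tilde w^\top V^{-2}\tilde w/q\geq\tr V_{22}^{-1}.
\]
Now $q$ depends on $V$ only through $(V^{-1})_{11}$, which is independent of
$V_{22}$. Since $\E\tr V_{22}^{-1}=(d-1)/(\nu-1)$, (\ref{step1}) follows.

\emph{Step 2.} Return to the original $Z$. After rotating the columns and rescaling
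$\phi$, we may assume $w=e_1$. Write $Z=(z_1,Z_2)$ and rotate the rows so that
$\E z_1=\sqrt\omega\,e_1$. Apply (\ref{block}) to $T$. Then $q=1/\sigma$ and
$\tau=\tr T_{22}^{-1}$. With the nonincreasing function $v(\sigma)=u(1/\sigma)$,
the integrand in (\ref{ineq}) is
\begin{equation}
\sigma v(\sigma)(\tau-\kappa)-(1+|\beta|^2)\{v(\sigma)+2\sigma v'(\sigma)\}.
\label{integrand}
\end{equation}
Let $x^\top$ be the first row of $Z_2$, and put
\[
C=T_{22}-xx^\top,\quad q_1=x^\top C^{-1}x,\quad
y=\frac{x^\top C^{-2}x}{1+q_1},\quad\delta=\frac\omega{1+q_1}.
\]
The rank-one inversion formula gives $\tau=\tr C^{-1}-y$. Also, $\beta$ and $\sigma$
are the coefficient vector and the residual sum of squares in the regression of
$z_1$ on $Z_2$. Given $Z_2$ they are therefore independent, with
\begin{equation}
\sigma\sim\chi^2_\nu(\delta),\qquad
\E[|\beta|^2\mid Z_2]=\tau+\omega|T_{22}^{-1}x|^2=\tau+\delta y.\label{cond}
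\end{equation}
Put $v_j=v_j(\delta)=\E v(\chi^2_{\nu+2j}(\delta))$, so that
$v_0\geq v_1\geq v_2\geq0$. We use the Poisson mixture representation of
$\chi^2_\nu(\delta)$ and the identity $\E[2\sigma v'(\sigma)]=\E[(\sigma-l)v(\sigma)]$
for $\sigma\sim\chi^2_l$. They give $2v_1'(\delta)=v_2-v_1$ and
\begin{align*}
\eta_1&:=\E[\sigma v\mid Z_2]=\nu v_1+\delta v_2,\\
\eta_2&:=-\E[v+2\sigma v'\mid Z_2]=-v_1+(\nu-1)(v_0-v_1)+\delta(v_1-v_2).
\end{align*}
In particular,
\[
\eta_1+\eta_2=(\nu-1)v_0+\delta v_1,\quad\eta_1\leq(\nu+\delta)v_1,\quad
\eta_2\geq-v_1-2\delta v_1'\geq-v_1 .
\]
The conditional mean of (\ref{integrand}) is
$(\eta_1+\eta_2)\tau-\kappa\eta_1+\eta_2+\eta_2\delta y$. Since $\kappa\geq0$,
$\kappa\nu+1=d-1$ and $v_1\leq v_0$, it is at least
\begin{equation}
v_0\{(\nu-1)\tau-(d-1)\}
+\left[\delta v_1(\tr C^{-1}-\kappa)-2\delta y(v_1+\delta v_1')\right].
\label{two}
\end{equation}

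\emph{Step 3.} The first term of (\ref{two}) has nonnegative mean by (\ref{step1}),
because $v_0=\E[u(q)\mid Z_2]$. If $\omega=0$, the bracket vanishes. This proves the
lemma for $\gamma=0$, and we proceed by induction on $\gamma$.

Let $\omega>0$. With $\phi_1(q_1)=\delta v_1(\delta)$, the bracket equals
\[
\phi_1(q_1)(\tr C^{-1}-\kappa)+2\phi_1'(q_1)\,x^\top C^{-2}x .
\]
The function
\[
q_1\phi_1(q_1)=\frac{\omega q_1}{1+q_1}\,v_1\!\left(\frac\omega{1+q_1}\right)
\]
satisfies the assumptions on $u$, since $v_1$ is nonnegative and nonincreasing and
$v_1,v_1'$ are bounded. The matrix $C$ is independent of $x$. It is the Gram matrix
of $Z$ with the first row and column deleted. As the first column of $\E Z$ is
$\sqrt\omega\,e_1\neq0$, this deletion lowers the rank of the mean by one. Finally,
$(N-1,p-1,\gamma-1)$ gives the same $\nu$, $d$ and $\kappa$. By the induction
hypothesis, the bracket has nonnegative mean given $x$. \qed

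\subsection{Dominance under the Kullback-Leibler risk}
We can now determine which of the estimators (\ref{est}) are safe under
misspecification.

\begin{theo}\label{t1}
Let $\gamma\in\{0,\dots,k-k_J\}$ and
\[
\lambda_b^*=\frac{\max(p-h_b-\gamma-1,\,0)}{n-k_J-p+h_b}.
\]
The following statements are equivalent.
\begin{description}
\item[$(i)$] $R_J(\hat B_{J,\lambda})\leq R_J(\hat B_J)$ for all $(B,\Sigma)$ with
$\rank\Omega_J\leq\gamma$.
\item[$(ii)$] $\lambda_b\leq2\lambda_b^*$ for every block $b$.
\end{description}
If they hold, then for all such $(B,\Sigma)$,
\begin{equation}
R_J(\hat B_J)-R_J(\hat B_{J,\lambda})\geq
\frac n2\sum_b\lambda_b(2\lambda_b^*-\lambda_b)\,\E\tr Q_b^{-1}.\label{gain}
\end{equation}
\end{theo}

The choice $\gamma=k-k_J$ places no restriction on $(B,\Sigma)$. The choice
$\gamma=0$, $h_b=1$ recovers the range in Theorem 3 of \citet{MS}. Their recommended
constant $(p-2)/(n-k_J-p+1)$ satisfies $(ii)$ if and only if $p\geq2\gamma+2$.

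A single block is particularly convenient. If $p\geq k+2$, the constant
\begin{equation}
\lambda=\frac{p-k-1}{n-p}\label{one}
\end{equation}
does not depend on $J$. It gives a strict improvement on every nonempty candidate
model at every $(B,\Sigma)$.

\medskip
{\sc Proof.} By equivariance we may take $\Sigma=I$. Stein's identity for
$\bar w_i$, given $T$ and the other rows, turns (\ref{rows}) into
$\sum_b\E H_b(W_b)$, where
\[
H_b(W_b)=\sum_{i\in b}\E\left[\frac{\lambda_b^2}{q_i}-2\lambda_b\left(
\frac{\tr\bar T_i^{-1}}{q_i}-\frac{2\bar w_i^\top\bar T_i^{-2}\bar w_i}{q_i^2}
\right)\,\middle|\,W_b\right].
\]
Assume $(ii)$ and let $\lambda_b>0$, so that $\lambda_b^*>0$. Given $W_b$,
Lemma~\ref{l1} applies to $\bar T_i$ in dimension $p-h_b+1$, with $u\equiv1$ and
$\kappa=\lambda_b^*$. It gives
$H_b\leq\lambda_b(\lambda_b-2\lambda_b^*)\E[\tr Q_b^{-1}\mid W_b]$. With
(\ref{risk}), this proves (\ref{gain}) and $(i)$.

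Conversely, let $\lambda_b>2\lambda_b^*$ for some $b$. Put $h=h_b$, $\nu=N-p+h$ and
$\gamma'=\min(\gamma,p-h-1)$. Choose $\Psi_0$ with $h$ orthonormal rows. Let
$M=\rho M_0$, where $M_0$ has $\gamma'$ orthonormal rows orthogonal to those of
$\Psi_0$ and its other rows are zero. At $W_b=\Psi_0$, each reduced problem has
$\omega=0$ in the notation of the preceding proof. So (\ref{integrand}) and
(\ref{cond}), with $v\equiv1$, give
\[
H_b(\Psi_0)=h\left[\nu\lambda_b^2-2\lambda_b\{(\nu-1)\E\tau-1\}\right].
\]
Here $\tau$ is the trace of the inverse of the compression of $T$ to the orthogonal
complement of the rows of $\Psi_0$. Let $T_{aa}$ be the compression to the row space
of $M_0$. Block inversion, with the independence used in Step 1, yields
\[
\E\tau=\E\tr T_{aa}^{-1}+(1+\E\tr T_{aa}^{-1})\frac{p-h-\gamma'}{\nu-1}.
\]
As $\rho\to\infty$, $\E\tr T_{aa}^{-1}\to0$ by dominated convergence, since
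$T_{aa}\succeq S_{aa}$. Hence
$H_b(\Psi_0)\to h\nu\lambda_b(\lambda_b-2\lambda_b^*)>0$. Fix $\rho$ with
$H_b(\Psi_0)>0$.

The function $H_b$ is homogeneous of degree $-2$. Since $\tr T\tr T^{-1}$ is
integrable, it is continuous at matrices of full row rank and is bounded in absolute
value by a constant times $\sum_i|\bar w_i|^{-2}$. This bound has a moment of order
$5/4$ that is bounded uniformly in $\Psi_b$. For $\Psi_b=t\Psi_0$ we therefore have
\begin{equation}
t^2\E H_b(W_b)\to H_b(\Psi_0)\qquad(t\to\infty).\label{far}
\end{equation}
Indeed, bounded convergence applies on the event $\|W_b-t\Psi_0\|\leq t/2$. The
complement has exponentially small probability and is negligible by H\"older's
inequality. Fix $t$ with $\E H_b(W_b)>0$. By (\ref{far}) for the other blocks, their
means can be chosen to make their contributions arbitrarily small. Then $(i)$ fails.
\qed

\subsection{A modified estimator for an arbitrary candidate model}
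If $p\leq k-k_J+2$, Theorem~\ref{t1} shows that no estimator (\ref{est}) dominates
$\hat B_J$ over all parameters. We therefore pool the rows and change the direction
of shrinkage. Put
\[
\rho_1=\tr(WS^{-1}W^\top),\qquad\rho_2=1+\tr(US^{-1}U^\top),\qquad
\varphi=\frac1{\rho_1\rho_2},
\]
\[
K=m_0S^{-1}+2S^{-1}\left(\frac{W^\top W}{\rho_1}+\frac{U^\top U}{\rho_2}\right)S^{-1},
\]
and define $\tilde B_{J,a}$ by $\tilde\Psi=W-a\varphi WKT$.

\begin{theo}\label{t2}
Let $J$ be any nonempty candidate model.
\begin{description}
\item[$(i)$] If $k_Jp\geq3$ and $0<a<2(k_Jp-2)/(n-k-p+3)^2$, then
$R_J(\tilde B_{J,a})<R_J(\hat B_J)$ for all $(B,\Sigma)$.
\item[$(ii)$] If $k_Jp\leq2$ and $R_J(\hat B)\leq R_J(\hat B_J)$ for all
$(B,\Sigma)$, then $\hat B=\hat B_J$ almost surely.
\end{description}
\end{theo}

Part $(i)$ covers every nonempty candidate model when $p\geq3$, and it also applies
to one or two responses. The second term of $K$ is chosen so that the Wishart
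integration by parts of \citet{Ha} has no remainder. This device is due to
\citet{Gl}, who used it for a fixed loss matrix. The factor $1/\rho_2$ adapts it to
the random loss matrix $T^{-1}$.

\medskip
{\sc Proof.} $(i)$ We have $\varphi\leq\tr S/\tr(W^\top W)$, so $\E\varphi<\infty$.
Since $T\preceq\rho_2S$ and $0\preceq S^{1/2}KS^{1/2}\preceq(m_0+4)I$,
\begin{equation}
\varphi^2\tr(WKTKW^\top)\leq(m_0+4)^2\varphi.\label{quad}
\end{equation}
This is the quadratic term in the loss of $\tilde\Psi$, apart from $a^2$. The cross
term is thus integrable too.

For fixed $(W,U)$, differentiation gives
$\partial(|S|^{m_0/2}\varphi)=|S|^{m_0/2}\varphi K$. The function
$|S|^{m_0/2}\varphi$ tends to zero at the boundary of the positive definite cone, and
$\varphi K$ is integrable. The density of $S$ is proportional to
$|S|^{m_0/2}e^{-\tr(\Sigma^{-1}S)/2}$, so integration by parts gives
\[
\E[\varphi K\mid W,U]=\Sigma^{-1}\E[\varphi\mid W,U].
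\]
As $\varphi$ is homogeneous of degree $-2$ in $W$, Stein's identity now gives
\[
\E\left[\varphi\tr\{(W-\Psi)KW^\top\}\right]=\E\dv_W(\varphi W)=(k_Jp-2)\E\varphi .
\]
Therefore
\begin{equation}
\cL(\tilde\Psi)-\cL(W)
=\E\left[a^2\varphi^2\tr(WKTKW^\top)-2a(k_Jp-2)\varphi\right],\label{mod}
\end{equation}
which is negative by (\ref{quad}).

$(ii)$ Fix $\Sigma=I$ and $M=0$, so that $\E T^{-1}=I/(N-p-1)$. The statistic
$\hat\Psi_0=(N-p-1)\E[\hat\Psi T^{-1}\mid W]$ does not depend on $\Psi$, and
\[
\cL(\hat\Psi)=\frac{\E\tr\{(\hat\Psi_0-\Psi)(\hat\Psi_0-\Psi)^\top\}}{N-p-1}
+\E\tr\{(\hat\Psi-\hat\Psi_0)T^{-1}(\hat\Psi-\hat\Psi_0)^\top\}.
\]
By assumption this is at most $\cL(W)=k_Jp/(N-p-1)$ for all $\Psi$. A normal
observation with identity covariance is admissible for its mean under squared error
in dimensions one and two \citep{St56}. By strict convexity of that loss,
$\hat\Psi_0=W$ almost surely. The second term must then vanish, so $\hat\Psi=W$. \qed

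\section{Model selection criterion}
In this section $n-k-p-3>0$. We estimate (\ref{risk}) without bias and with no
assumption on $M$. The obstacle is that $\Sigma$ and $M$ appear there together with
$T^{-1}$. We remove them by setting aside two residual degrees of freedom.

\subsection{Derivation of the bias correction}
For a square matrix $\Lambda$ of order $p'\leq p$, define matrices $E_l$ by
\[
\Lambda\adj(I+y\Lambda)=\sum_{l=1}^{p'}y^{l-1}E_l ,
\]
where $\adj$ is the adjugate. Then $\tr E_l=l\varepsilon_l(\Lambda)$, where
$\varepsilon_l$ is the $l$th elementary symmetric function of the eigenvalues. Put
\[
G_0(\Lambda)=\sum_{l=1}^{p'}\frac{E_l}{l\binom{m-2}l},\qquad
G_1(\Lambda)=\sum_{l=1}^{p'}\frac{E_l}{\binom{m-2}l}.
\]
We shall use $\Lambda=S'T'^{-1}$ with $0\prec S'\preceq T'$. Its eigenvalues are
$1-\ell_j$ with $\ell_j\in[0,1]$. The matrices $G_0$ and $G_1$ have the same
eigenvectors, and the beta integral shows that their eigenvalues are
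\begin{equation}
g_{sj}=(m-1)^s(1-\ell_j)\int_0^1t^{m-p'-2}(1-t)^s
\prod_{i\neq j}\{1-(1-t)\ell_i\}\,dt\label{eig}
\end{equation}
for $s=0,1$. In particular $T'^{-1}G_s$ is symmetric and, with
$g=(m-1)/\{m_0(m_0+1)\}$,
\begin{equation}
0\preceq T'^{-1}G_0\preceq T'^{-1}/m_0,\qquad
0\preceq T'^{-1}G_1\preceq gT'^{-1}.\label{Gbound}
\end{equation}

\begin{lem}\label{l2}
Let $S\sim{\cal W}_p(m,\Sigma)$ and $S'\sim{\cal W}_p(m-2,\Sigma)$. Fix $H\succeq0$
and $w\neq0$. Put $T=S+H$, $T'=S'+H$, $q=w^\top T^{-1}w$, $q'=w^\top T'^{-1}w$ and
$t_j=\tr\{(\Sigma T^{-1})^j\}$. Evaluate $G_0$ and $G_1$ at $S'T'^{-1}$. Then
\begin{gather}
\E[q^s\,\Sigma T^{-1}w]=\E[q'^sG_0w]\qquad(s=0,-1),\label{id1}\\
\E t_1=\E\tr G_0,\quad\E[t_1^2-t_2]=\E\tr(G_1-G_0),\quad
\E t_2=\E\tr(\Sigma T'^{-1}G_1).\label{id2}
\end{gather}
\end{lem}

The idea is that $\Sigma/|\Sigma|$ is a polynomial in $\Sigma^{-1}$, so it can be
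integrated by parts. We compute the resulting derivatives by Gaussian integrals and
interpolation in the exponents. This is a known method for identities of Cayley
type; see \citet{CSS}.

\medskip
{\sc Proof.} Let $\mu$ be the symmetric $p$-linear form on $p\times p$ matrices with
$\mu(V,\dots,V)=|V|$, and let $V^{[j]}$ denote $j$ copies of an argument. A
determinant is affine in $x$ under the perturbation $vx^\top$. Hence
\begin{equation}
\mu(vx^\top,v\tilde x^\top,\ldots)=0\quad\text{for all vectors }v,x,\tilde x.
\label{van}
\end{equation}
Put $v=T^{-1}w$ and $\Phi=|S|^{-\alpha/2}|T|^{-\beta/2}(q|T|)^{-\zeta/2}$. We treat
two cases together:
\[
\text{(A) }j=1,\ C=w\xi^\top\text{ with }\xi\text{ fixed};\qquad
\text{(B) }j=2\leq p,\ C=I,\ \zeta=0 .
\]
Let ${\cal D}=\mu(\partial^{[p-j]},(T^{-1}C)^{[j]})\Phi$, where the derivatives act on
all factors, including $T^{-1}$. With $(x)_l=x(x-1)\cdots(x-l+1)$, we claim that
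\begin{align}
{\cal D}=(-1)^{p-j}\Phi\sum_{l=j}^p&\binom{p-j}{l-j}(\alpha)_{p-l}
(\beta+\zeta-j)_{l-j}\notag\\
&\times\mu\left((S^{-1})^{[p-l]},(T^{-1})^{[l-j]},(T^{-1}C)^{[j]}\right).\label{cay}
\end{align}

First let the exponents be nonnegative integers with $\beta\geq2$. Up to a constant,
$q|T|$ is the determinant of the compression of $T$ to $w^\perp$. So $\Phi$ is a
constant multiple of the integral of
\[
\exp\left\{-\frac12\left(\sum_{i\leq\alpha}x_i^\top Sx_i+\sum_{i\leq\beta}y_i^\top Ty_i
+\sum_{i\leq\zeta}z_i^\top Tz_i\right)\right\}
\]
over $x_i,y_i\in\mathbb R^p$ and $z_i\in w^\perp$. Under the normalized integrand
these vectors are independent and centered, with covariances $S^{-1}$, $T^{-1}$ and
$T^{-1}-vv^\top/q$. The $j$ factors $T^{-1}$ in ${\cal D}$ are obtained by inserting
$y_1y_1^\top,\dots,y_jy_j^\top$ in the integral. The operator $\partial$ multiplies
the integrand by $-\Xi$, where $\Xi$ is the sum of the outer products of all the
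vectors. Thus ${\cal D}$ is $(-1)^{p-j}\Phi$ times the mean of
\[
\mu(\Xi^{[p-j]},y_1y_1^\top C,\dots,y_jy_j^\top C).
\]
Expand $\Xi$. By (\ref{van}), only terms in which no vector occupies two arguments
remain, and in these each outer product can be replaced by its mean. In case (A) the
last argument becomes $v\xi^\top$, so (\ref{van}) also lets us replace
$T^{-1}-vv^\top/q$ by $T^{-1}$. Counting the terms gives (\ref{cay}). After division
by $\Phi$, both sides are polynomials in the exponents. Hence (\ref{cay}) holds for
arbitrary exponents.

Now take $\alpha=-a$ and $\beta=-\zeta=2s$, with $s=0$ in case (B). Then
$\Phi=|S|^{a/2}q^s$. Expanding $\adj(S^{-1}+yT^{-1})$ in case (A) and
$|S^{-1}+yT^{-1}|$ in case (B) turns (\ref{cay}) into
\[
\binom pj{\cal D}=|S|^{a/2-1}q^s\sum_{l=j}^p(a+p-l-1)_{p-l}\,(l-1)!\;c_l ,
\]
where $c_l=\xi^\top E_lw$ in (A) and $c_l=\binom l2\varepsilon_l$ in (B), both
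evaluated at $ST^{-1}$.

Integrate this identity against $e^{-\tr(\Sigma^{-1}S)/2}$ over the positive definite
cone. We have $|T|\geq|S|$ and $1/q\leq\tr T/|w|^2$. So for large $a$ the
differentiated functions, extended by zero, are of class $C^p$ with derivatives of
polynomial growth. Integration by parts then replaces $\partial$ by $\Sigma^{-1}$.
The left side becomes the integral of $|S|^{a/2}q^sc_0/|\Sigma|$, where
$c_0=\xi^\top\Sigma T^{-1}w$ in (A) and $c_0=\varepsilon_2(\Sigma T^{-1})$ in (B).
Both integrands are now bounded by $|S|^{\mathrm{Re}\,a/2-1}$ times a polynomial
times the exponential. Both integrals are therefore analytic for
$\mathrm{Re}\,a>0$, and they agree at $a=m_0$.

The ratio of the ${\cal W}_p(m,\Sigma)$ density to the ${\cal W}_p(m-2,\Sigma)$
density is $|S|/\{|\Sigma|(m-2)_p\}$. We conclude that
\[
\E[q^sc_0]=\E\left[q'^s\sum_{l=j}^p\frac{c_l(S'T'^{-1})}{l\binom{m-2}l}\right].
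\]
Case (A) is (\ref{id1}), and $s=0$ gives the first identity in (\ref{id2}). Case (B)
gives the second, since $2\varepsilon_2(\Sigma T^{-1})=t_1^2-t_2$; for $p=1$ both of
its sides vanish.

For the third, replace $H$ by $H+y\Sigma$ in the first identity and differentiate at
$y=0+$. The derivative of $t_1$ is $-t_2$, and that of $\varepsilon_l(S'T'^{-1})$ is
$-\tr(\Sigma T'^{-1}E_l)$. Differentiation under the expectation is justified by
(\ref{Gbound}) and the integrability of $\tr S^{-2}$ and $\tr S'^{-1}$ for
$m>p+3$. \qed

\subsection{Modified AICc for every candidate model}
Let $S'$ be the Gram matrix of the first $m-2$ rows of $X$, and let
$T'=S'+U^\top U$. With $G_0$ and $G_1$ evaluated at $S'T'^{-1}$, define
\begin{align*}
\pi_J&=p+(n+k_J+p)\tr G_0-(N-p-2)\tr G_1\\
&\quad-(N-p-3)\tr\{(S-S')T'^{-1}G_1\}.
\end{align*}
For each shrunken row put $\bar S_i'=O_i^\top S'O_i$, $\bar T_i'=O_i^\top T'O_i$,
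$q_i'=\bar w_i^\top\bar T_i'^{-1}\bar w_i$, $\bar G_i=G_0(\bar S_i'\bar T_i'^{-1})$ and
\[
\hat d_i=\frac{\tr\bar G_i}{q_i'}
-\frac{2\bar w_i^\top\bar T_i'^{-1}\bar G_i\bar w_i}{q_i'^2}.
\]
Let $\E^*$ denote conditional expectation given $(W,U,S)$. It is the average over a
uniformly random orthogonal transformation of the rows of $X$, so it involves no
unknown parameter. Our criterion for $\hat B_{J,\lambda}$ is
\begin{align}
\uk(J)&=n\log|S_J/n|+np\log2\pi\notag\\
&\quad+n\E^*\left[\pi_J+\sum_b\sum_{i\in b}
\left(\frac{\lambda_b^2}{q_i}-2\lambda_b\hat d_i\right)\right].\label{crit}
\end{align}

\begin{theo}\label{t3}
Let $n-k-p-3>0$. For every $J\subset F$ and every $(B,\Sigma)$,
\[
\E[\uk(J)]=2R_J(\hat B_{J,\lambda})+n\log|2\pi e\Sigma|,
\]
and $\uk(J)$ has uniformly minimum variance among unbiased estimators of this
quantity. The variance is finite if $h_b\leq p-4$ whenever $\lambda_b>0$.
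\end{theo}

\begin{theo}\label{t4}
On each nonempty candidate model use a single block and the constant (\ref{one}).
Put
\[
\chi(c)=\log(1-c)+\frac c{1-c}+\frac c{(1-c)^2},
\]
and assume that
\begin{description}
\item[$(i)$] $k$ and $J_*$ are fixed, $n\to\infty$ and $p/n\to c\in(0,1)$,
\item[$(ii)$] $\liminf\log|I+\Omega_J/n|>|J_*\setminus J|\,\chi(c)$ whenever
$J_*\not\subset J$.
\end{description}
Then $J_*$ is the unique minimizer of $\uk$ with probability tending to one.
\end{theo}

With all $\lambda_b=0$, Theorem~\ref{t3} removes the entire bias of AICc on
underspecified models. It also yields the minimum variance unbiased criterion for
the estimator of Theorem~\ref{t2}: replace the double sum in (\ref{crit}) by the
statistic inside the expectation in (\ref{mod}). In computation, $\E^*$ may be
replaced by an average over finitely many random rotations. This adds variance but
keeps the criterion exactly unbiased.

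Assumption $(ii)$ of Theorem~\ref{t4} holds if $\tr\Omega_J/n\to\infty$. It is of the
kind used for AIC by \citet{BFH}. For ZKLIC, \citet{MS} assume that $\Omega_J/(np)$
has a positive definite limit, and they add a divergence condition on the rotated
coefficients to make the shrinkage term negligible. With a single block that term
need not be negligible, because it can be compared between models directly.

\medskip
{\sc Proof of Theorem~\ref{t3}.} Put $t_j=\tr\{(\Sigma T^{-1})^j\}$. We first show
that
\begin{align}
\E\tr(T^{-1}M^\top M)=\E\big[&p-(N-2p-2)t_1\notag\\
&-(N-p-2)(t_1^2-t_2)-2(N-p-3)t_2\big].\label{MM}
\end{align}
By invariance take $\Sigma=I$. Let $Z$ be the $N\times p$ matrix formed from $U$ and
$X$, let $Z_0=\E Z$, and let $\langle\cdot,\cdot\rangle$ be the trace inner product.
From $dT^{-1}=-T^{-1}(dZ^\top Z+Z^\top dZ)T^{-1}$ we obtain
\begin{align*}
\dv(Z_0T^{-1})&=-\langle Z_0,Z(T^{-2}+t_1T^{-1})\rangle,\\
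\dv(ZT^{-1})&=(N-p-1)t_1,\\
\dv(ZT^{-2})&=(N-p-2)t_2-t_1^2,\\
\dv(t_1ZT^{-1})&=(N-p-1)t_1^2-2t_2 .
\end{align*}
Each partial derivative is bounded by a constant times $1+\tr S^{-2}$, which is
integrable. Stein's identity reads
$\E\langle Z_0,V\rangle=\E[\langle Z,V\rangle-\dv V]$ for a matrix field $V$. For
$V=Z_0T^{-1}$ it gives
\[
\E\tr(T^{-1}M^\top M)=\E\langle Z_0,Z(T^{-1}+T^{-2}+t_1T^{-1})\rangle .
\]
Apply it again to the field on the right, whose inner product with $Z$ is
$p+(p+1)t_1$. This proves (\ref{MM}).

Return to general $\Sigma$. The matrix $S-S'$ has mean $2\Sigma$ and is independent of
$(S',U)$. So (\ref{id2}), applied given $U$, and (\ref{MM}) yield
\[
\E\pi_J=(n+k_J)\E t_1+\E\tr(T^{-1}M^\top M)
=\E\tr\{T^{-1}(n\Sigma+M^\top M)\}+\cL(W).
\]
Next let $\bar\Sigma_i=O_i^\top\Sigma O_i$. Apply (\ref{id1}) with $s=-1$ in dimension
$p-h_b+1$, given $(W,U)$, and then Stein's identity for $\bar w_i$. This gives
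\[
\E\frac{(\bar w_i-\bar\psi_i)^\top\bar T_i^{-1}\bar w_i}{q_i}
=\E\frac{(\bar w_i-\bar\psi_i)^\top\bar\Sigma_i^{-1}\bar G_i\bar w_i}{q_i'}
=\E\hat d_i .
\]
Unbiasedness follows from (\ref{risk}) and (\ref{rows}). The statistic $(W,U,S)$ is
complete and sufficient in the full model, so the Lehmann-Scheff\'e theorem gives
minimum variance.

Completeness also gives
\begin{equation}
\E^*S'^{-1}=\frac{m_0}{m_0-2}S^{-1},\qquad
\E^*\tr\{(S-S')S'^{-1}\}=\frac{2p}{m_0-2},\label{star}
\end{equation}
because the two sides of the first equation have the same mean. By (\ref{Gbound}) and
(\ref{star}), $\E^*\pi_J$ is bounded. By (\ref{Gbound}) and $q_i'\geq q_i$,
$|\hat d_i|$ is at most a constant times $1/q_i$, which is square integrable if
$p-h_b+1\geq5$. Since $\log|T|$ is square integrable, the last assertion follows.
\qed

{\sc Proof of Theorem~\ref{t4}.} Differences of the criterion are invariant under
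$Y\mapsto Y\Sigma^{-1/2}$, so take $\Sigma=I$. Put $\theta=c/(1-c)$, so that
$\lambda\to\theta$. Write $W_J$ and $Q_J$ for $W$ and $WT^{-1}W^\top$ on the model
$J$.

\emph{The term $\pi_J$.} At most $r$ of the $\ell_j$ in (\ref{eig}) are nonzero. Let
$\ell=\sum_j\ell_j\leq r$. Expanding the product in (\ref{eig}) in powers of $1-t$
gives, uniformly in the data,
\begin{equation}
\tr G_0=\frac{p-\ell}{m_0}-\frac{p\ell}{m_0^2}+O(n^{-2}),\quad
\tr G_1=g(p-\ell)-\frac{2mp\ell}{m_0^3}+O(n^{-2}).\label{exp}
\end{equation}
In $(n+k_J+p)\tr G_0-(n-k_J-p-2)\tr G_1$, the coefficient of $\ell$ tends to
\[
-\frac{1+c}{(1-c)^2}+\frac1{1-c}+\frac{2c}{(1-c)^2}=0,
\]
and the coefficient of $k_J$ tends to $\theta+c/(1-c)^2$.

For the last term of $\pi_J$, write
$T'^{-1}G_1=gS'^{-1}-S'^{-1/2}\Delta S'^{-1/2}$. The symmetric matrix $\Delta$ has
eigenvalues $g-(1-\ell_j)g_{1j}\geq0$, and $\tr\Delta=O(n^{-1})$ by (\ref{exp}). Since
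$\E\tr S'^{-2}=O(n^{-1})$,
\[
0\leq\E\tr\{(S-S')S'^{-1/2}\Delta S'^{-1/2}\}=2\E\tr(S'^{-1}\Delta)=O(n^{-3/2}).
\]
The trace on the left is nonnegative, so it contributes $o_p(1)$ to $\E^*\pi_J$. By
(\ref{star}), the contribution of $gS'^{-1}$ is nonrandom and depends on $J$ only
through $O(n^{-1})$. Thus, with $a_n$ independent of $J$,
\begin{equation}
\E^*\pi_J=a_n+k_J\{\theta+c/(1-c)^2\}+o_p(1).\label{pen}
\end{equation}

\emph{The shrinkage term.} By (\ref{Gbound}) and (\ref{exp}) in dimension $p-k_J+1$,
we have $\hat d_i=\{\theta+o(1)\}/q_i'$ uniformly in the data. With $\bar U_i=UO_i$,
\[
q_i'=\min_y\left\{(\bar w_i-\bar U_i^\top y)^\top\bar S_i'^{-1}
(\bar w_i-\bar U_i^\top y)+|y|^2\right\},
\]
and the same formula with $O_i^\top SO_i$ gives $q_i$. Insert the minimizer for $q_i$
and use (\ref{star}) in the reduced dimension. This shows that
$\E^*q_i'\leq\{1+o(1)\}q_i$. Jensen's inequality and $q_i'\geq q_i$ then give
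$\E^*[1/q_i']=\{1+o(1)\}/q_i$. Hence
\begin{equation}
\E^*\sum_i\left(\lambda^2/q_i-2\lambda\hat d_i\right)
=-\{\theta^2+o(1)\}\tr Q_J^{-1}.\label{shr}
\end{equation}

The last trace is monotone in the model. Indeed, let $J\subset J'$. After a rotation
of its rows, which preserves the trace, $W_{J'}$ consists of $W_J$ and further rows
$U_1$, with $S_J=S_{J'}+U_1^\top U_1$. In terms of the corresponding blocks of
$Q_{J'}$,
\[
Q_J=Q_{11}-Q_{12}(I+Q_{22})^{-1}Q_{21}\succeq Q_{11}-Q_{12}Q_{22}^{-1}Q_{21}.
\]
The inverse of the right side is a diagonal block of $Q_{J'}^{-1}$. Therefore
\begin{equation}
\tr Q_J^{-1}\leq\tr Q_{J'}^{-1}.\label{mono}
\end{equation}

\emph{Comparison of models.} Let $Z$ have a fixed number $h$ of rows, independent
normal entries of variance one, and mean $Z_0$. Let $S_0\sim{\cal W}_p(n',I)$ be
independent of $Z$, with $n-n'$ fixed. Given $Z$, the matrix $(ZS_0^{-1}Z^\top)^{-1}$
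is ${\cal W}_h(n'-p+h,(ZZ^\top)^{-1})$. For $\Gamma=pI+Z_0Z_0^\top$, the matrix
$\Gamma^{-1/2}ZZ^\top\Gamma^{-1/2}$ has mean $I$ and entries of variance $O(1/p)$,
uniformly in $Z_0$. So $ZS_0^{-1}Z^\top$ lies between
$\{1\pm o_p(1)\}\Gamma/(n-p)$ in the Loewner order.

Applied to $(U,S)$, this gives, for every $J$,
\begin{equation}
\log|S_J|-\log|S_F|=\log|I+\Omega_J/n|-r\log(1-c)+o_p(1).\label{det}
\end{equation}
Applied to $(W_J,S_J)$ for $J\supset J_*$, it gives
\[
\tr Q_J^{-1}=(n-p)\tr(pI+\Psi\Psi^\top)^{-1}+o_p(1).
\]
The nonzero eigenvalues of $\Psi\Psi^\top$ are those of $B^\top A^\top AB$ for all
such $J$. Hence
\begin{equation}
\tr Q_J^{-1}-\tr Q_{J_*}^{-1}=(k_J-k_{J_*})/\theta+o_p(1)\qquad(J\supset J_*).
\label{over}
\end{equation}
Also $\tr Q_F^{-1}=O_p(1)$, so $\tr Q_J^{-1}=O_p(1)$ for all $J$ by (\ref{mono}).
Combining (\ref{pen}), (\ref{shr}) and (\ref{det}), we get
\[
\frac1n\uk(J)=a_n'+\log|I+\Omega_J/n|+k_J\chi(c)-\theta^2\tr Q_J^{-1}+o_p(1),
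\]
where the random variable $a_n'$ does not depend on $J$.

If $J\supsetneq J_*$, then by (\ref{over}), $\{\uk(J)-\uk(J_*)\}/n$ converges in
probability to
\[
(k_J-k_{J_*})\left\{\log(1-c)+\frac c{(1-c)^2}\right\}>0 .
\]
If $J_*\not\subset J$, then by (\ref{mono}),
\[
\frac1n\{\uk(J)-\uk(J\cup J_*)\}\geq\log|I+\Omega_J/n|-|J_*\setminus J|\chi(c)+o_p(1),
\]
which is positive with probability tending to one by $(ii)$. There are finitely many
candidate models, so the theorem follows. \qed

\section{Examples}
The values in this section are exact and involve no simulation.

Take $n=100$, $k=10$, $k_J=3$, $p=10$ and blocks of size one. The constant of
\citet{MS} is $8/88$. By Theorem~\ref{t1} it is safe for misspecification of rank at
most four, but it is worse than no shrinkage at some parameters of rank five. The
largest constant that is safe for all parameters is $2/88$. If instead
$3\leq p\leq9$, no positive constant is safe for all parameters, while
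Theorem~\ref{t2} still gives a strict improvement. In the simulations of Mori and
Suzuki, $B$ has rank one and $p\geq4$. Their constants are therefore safe on every
candidate model in those experiments.

For the full model, $G_0=I/m_0$ and $G_1=gI$. Then (\ref{star}) gives
$\E^*\pi_F=p(n+k)/m_0$, so without shrinkage $\uk(F)$ equals AICc.

For one response,
\[
\pi_J=1+\frac{S'}{(m-2)T'}\left\{n+k_J-(N-4)\frac T{T'}\right\}.
\]
Let $\omega=\tr\Omega_J$ and let $L$ be Poisson with mean $\omega/2$. In the mixture
representation given $L$, we have $T'/\Sigma\sim\chi^2_{N-2+2L}$, and $S'/T'$ is
independent of $(T,T')$ with mean $(m-2)/(N-2+2L)$. Hence
\[
\E\pi_J=1+\E\frac{n+k_J}{N-2+2L}-\E\frac{N-4}{N-4+2L}
=\E\frac{n+k_J+\omega}{N-2+2L}.
\]
This is the value required by (\ref{risk}), which confirms Theorem~\ref{t3} directly
in this case. It tends to $1$ as $\omega\to\infty$, whereas AICc uses
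$(n+k_J)/(N-2)$ for every $\omega$.

\section{Conclusion}
Dominance and unbiased risk estimation under the Kullback-Leibler risk do not require
the candidate model to contain the true model. For generalized ridge estimators, each
unit of rank in the misspecification costs exactly one response dimension. Among all
estimators of the coefficients, with the covariance estimated by $\hat\Sigma_J$,
dominance is possible exactly when $k_Jp\geq3$. The criterion $\uk$ is unbiased with
minimum variance on every candidate model, and its single-block version is consistent
when $p/n\to c\in(0,1)$. Compared with ZKLIC, it needs two more observations and an
average over rotations of the residuals.

\begin{thebibliography}{99}
\bibitem[Bai et al.(2018)]{BFH} Bai, Z., Fujikoshi, Y. and Hu, J. (2018). Strong
consistency of the AIC, BIC, $C_p$ and KOO methods in high-dimensional multivariate
linear regression. arXiv:1810.12609.
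\bibitem[Baranchik(1970)]{Ba} Baranchik, A. J. (1970). A family of minimax estimators
of the mean of a multivariate normal distribution. \emph{Ann. Math. Statist.} 41,
642--645.
\bibitem[Bedrick and Tsai(1994)]{BT} Bedrick, E. J. and Tsai, C.-L. (1994). Model
selection for multivariate regression in small samples. \emph{Biometrics} 50,
226--231.
\bibitem[Caracciolo et al.(2013)]{CSS} Caracciolo, S., Sokal, A. D. and Sportiello, A.
(2013). Algebraic/combinatorial proofs of Cayley-type identities for derivatives of
determinants and pfaffians. \emph{Adv. Appl. Math.} 50, 474--594.
\bibitem[Davies et al.(2006)]{DNC} Davies, S. L., Neath, A. A. and Cavanaugh, J. E.
(2006). Estimation optimality of corrected AIC and modified Cp in linear regression.
\emph{Internat. Statist. Rev.} 74, 161--168.
\bibitem[Efron and Morris(1972)]{EM} Efron, B. and Morris, C. (1972). Empirical Bayes
on vector observations: an extension of Stein's method. \emph{Biometrika} 59,
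335--347.
\bibitem[Fujikoshi and Satoh(1997)]{FS} Fujikoshi, Y. and Satoh, K. (1997). Modified
AIC and $C_p$ in multivariate linear regression. \emph{Biometrika} 84, 707--716.
\bibitem[Gleser(1986)]{Gl} Gleser, L. J. (1986). Minimax estimators of a normal mean
vector for arbitrary quadratic loss and unknown covariance matrix.
\emph{Ann. Statist.} 14, 1625--1633.
\bibitem[Haff(1979)]{Ha} Haff, L. R. (1979). An identity for the Wishart distribution
with applications. \emph{J. Multivariate Anal.} 9, 531--544.
\bibitem[Hillier and Kan(2021)]{HK} Hillier, G. and Kan, R. (2021). Properties of the
inverse of a noncentral Wishart matrix. Manuscript, version of April 2021.
\bibitem[James and Stein(1961)]{JS} James, W. and Stein, C. (1961). Estimation with
quadratic loss. \emph{Proc. Fourth Berkeley Symp.} 1, 361--379.
\bibitem[Konno(1991)]{Ko} Konno, Y. (1991). On estimation of a matrix of normal means
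with unknown covariance matrix. \emph{J. Multivariate Anal.} 36, 44--55.
\bibitem[Matsuda(2024)]{Ma} Matsuda, T. (2024). Inadmissibility of the corrected
Akaike information criterion. \emph{Bernoulli} 30, 1416--1440.
\bibitem[Mori and Suzuki(2016)]{MS} Mori, Y. and Suzuki, T. (2016). Generalized ridge
estimator and model selection criterion in multivariate linear regression.
arXiv:1603.09458.
\bibitem[Muirhead(1982)]{Mu} Muirhead, R. J. (1982). \emph{Aspects of Multivariate
Statistical Theory}. Wiley.
\bibitem[Stein(1956)]{St56} Stein, C. (1956). Inadmissibility of the usual estimator
for the mean of a multivariate normal distribution. \emph{Proc. Third Berkeley Symp.}
1, 197--206.
\bibitem[Stein(1981)]{St81} Stein, C. (1981). Estimation of the mean of a multivariate
normal distribution. \emph{Ann. Statist.} 9, 1135--1151.
\bibitem[Wakaki and Yanagihara(2025)]{WY} Wakaki, H. and Yanagihara, H. (2025).
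Complete bias modification of model risk based on KL divergence. Technical Report
25-08, Hiroshima Statistical Research Group.
\bibitem[Yanagihara et al.(2015)]{YWF} Yanagihara, H., Wakaki, H. and Fujikoshi, Y.
(2015). A consistency property of the AIC for multivariate linear models when the
dimension and the sample size are large. \emph{Electron. J. Stat.} 9, 869--897.
\end{thebibliography}

\end{document}
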